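\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}

\title{Risk-Averse and Optimistic Incentive Compatibility\\ in Auto-bidding Beyond Two Advertisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser who reports a target cost per acquisition to an auto-bidder may face many bidding equilibria. Liaw and Zhu call an auction risk-averse auto-bidding incentive compatible (RAIC) if understating the target never improves the advertiser's worst equilibrium, and optimistic auto-bidding incentive compatible (OAIC) if it never improves the best one. They proved that the Second-Price Auction (SPA) with uniform bidding has both properties when there are two advertisers, and left larger markets open.

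We settle this question in their model, which has indivisible queries, undominated bids and pure equilibria. Call two advertisers rivals if both have positive value for some query. We extend both guarantees to an advertiser with any number of rivals, provided that none of them has another rival and that the advertiser wins all of its ties or loses all of them. No weaker condition on the graph of rivalries suffices. Indeed, with three advertisers on a path, the set of equilibrium values of one advertiser can approximate any continuously varying interval of nonnegative values, uniformly over a compact range of reports. So with three or more advertisers SPA is neither RAIC nor OAIC: every equilibrium after an arbitrarily small misreport can be better, by an arbitrarily large factor, than every truthful equilibrium.
\end{abstract}

\section{Introduction}

In auto-bidding, an advertiser states a goal and a constraint, and an agent run by the platform chooses the bids. A common goal is to maximize conversions subject to a target cost per acquisition (tCPA); see the survey \cite{survey}. The advertiser still chooses which target to state. This choice affects the prices seen by the other auto-bidders, so its consequences can only be judged after they have all adjusted.

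Alimohammadi, Mehta and Perlroth \cite{amp} showed that in the Second-Price Auction (SPA), some equilibrium after a misreport can be better than some equilibrium after a truthful report. Liaw and Zhu \cite{lz} proposed to compare the worst equilibrium with the worst, or the best with the best. The resulting notions are risk-averse and optimistic auto-bidding incentive compatibility (RAIC and OAIC). They proved that SPA satisfies both when bids are chosen freely on each query. Under uniform bidding, where an auto-bidder scales all of its values by one multiplier, they proved both for two advertisers and asked what happens with more.

\subsection{Our contributions}

We answer this question in the model of \cite{lz}, recalled in Section~\ref{sec:prelim}. The answer depends on who competes with whom. Two advertisers are \emph{rivals} if both have positive value for some query, and the rivalries form the \emph{competition graph}. An advertiser is a \emph{hub} if none of its rivals has another rival. In a market with two advertisers, both are hubs.

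Our first result (Theorem~\ref{thm:hub}) is that SPA is RAIC and OAIC for a hub with any number of rivals, and that an equilibrium among the hub and its rivals exists for every report. We assume that the hub wins all of its ties or loses all of them; other priority orders are covered under a genericity condition. This contains Theorems~4 and~5 of \cite{lz}.

Our second result (Theorem~\ref{thm:universal}) shows that one rival of a rival removes all monotonicity. Take any continuous functions $0\le f\le g$ on a compact interval of reports. We construct a market with three advertisers on a path in which, for every report $T$ in the interval, the equilibrium values of advertiser~1 approximate $[f(T),g(T)]$ to any desired accuracy. Choosing $f=g$ decreasing shows that no rule for selecting equilibria makes SPA incentive compatible, even up to a constant factor (Corollary~\ref{cor:gain}). The construction uses zero values and many queries, so we also give counterexamples to OAIC and RAIC with strictly positive values and only four and five queries (Proposition~\ref{prop:small}).

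Together, the two theorems identify exactly which competition graphs guarantee RAIC or OAIC (Theorem~\ref{thm:dichotomy}). Table~\ref{table:results} gives a summary.

\begin{table}[ht]
\caption{Guarantees of SPA for a tCPA advertiser. Theorem~\ref{thm:hub} assumes Condition~\ref{cond:ties} on ties.}
\label{table:results}
\centering
\begin{tabular}{lll}
\toprule
& non-uniform bidding & uniform bidding\\
\midrule
2 advertisers & RAIC, OAIC \cite{lz} & RAIC, OAIC \cite{lz}\\
$>2$ advertisers, hub & RAIC, OAIC \cite{lz} & RAIC, OAIC (Thm~\ref{thm:hub})\\
$>2$ advertisers, not a hub & RAIC, OAIC \cite{lz} & both can fail (Thms~\ref{thm:universal}, \ref{thm:dichotomy})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our techniques.}
The multiplier of a hub determines what each rival wins at a best response, and the hub's own winnings grow with this multiplier. We prove a discrete intermediate value lemma: there is an equilibrium between a multiplier at which the hub meets its constraint and a larger one at which it cannot afford more. Existence, RAIC and OAIC follow by choosing the two endpoints. No explicit description of the equilibria is needed.

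For the negative result, advertiser~3 competes with advertiser~1 on one group of queries and with advertiser~2 on another. It earns a surplus against advertiser~2 and spends it on queries that advertiser~1 wants. Competition on the first group keeps the multiplier of advertiser~3 close to the report of advertiser~1. We design the second group so that the surplus is a prescribed function of that multiplier. To do so, we take a large two-bidder market in which the surplus vanishes over a whole range of multipliers, and perturb it. The report then controls the surplus, and the surplus controls what is left for advertiser~1.

\section{Related works}

Aggarwal, Badanidiyuru and Mehta \cite{abm} formulated auto-bidding with constraints and showed that uniform bidding is near-optimal for a tCPA bidder in truthful auctions. The work closest to ours is \cite{lz}. We use its model and definitions, as well as its observation that two uniform bidders split the queries into a prefix and a suffix by value ratio. Its proof eliminates the multipliers from the equilibrium conditions and then uses induction on the prefix. Our argument follows the approach of Milgrom and Roberts \cite{mr}, who compare extreme equilibria by intermediate value reasoning.

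Alimohammadi et al.\ \cite{amp} reduce a two-advertiser market with a continuum of queries to one equation, and design valuations for which that equation is non-monotone. Lemma~\ref{lemma:gadget} also works backwards from a desired function to valuations. With two advertisers, Theorem~\ref{thm:hub} shows that such a design cannot violate RAIC or OAIC in our model.

Li and Tang \cite{lt} observed that lowering a tCPA target can help an advertiser through a chain of reactions among other bidders. Their example has divisible goods and involves four bidders. It deals with multiplicity by following an iterative process from one equilibrium to another. RAIC and OAIC concern the extremes of the equilibrium set, so our results must control all equilibria. Misreporting has also been studied for bidders with budgets, under both second-price \cite{ckss} and first-price \cite{fls} pacing.

Paes Leme et al.\ \cite{plpssz} and Anagnostides et al.\ \cite{agps} construct auto-bidding systems with complex dynamics at fixed targets. Theorem~\ref{thm:universal} concerns how the equilibria depend on a target. It is similar in spirit to the Sonnenschein--Mantel--Debreu theorem on excess demand functions \cite{debreu}. Our proofs do not rely on any of these results.

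\section{Preliminaries}
\label{sec:prelim}

A market has a finite set $A$ of advertisers and a finite set $Q$ of queries. Advertiser $i$ has value $v_{i,j}\ge0$ for query $j$ and reports a target $T_i>0$ to its auto-bidder, which we call bidder $i$. We say that $i$ \emph{values} $j$ if $v_{i,j}>0$, and assume that every query is valued by someone. Write $V_i(P)=\sum_{j\in P}v_{i,j}$.

\paragraph{Background on auto-bidding.}
Under uniform bidding, bidder $i$ chooses a finite multiplier $\alpha_i>0$ and bids $\alpha_iv_{i,j}$ on query $j$. Each query goes to the highest bidder, with ties broken by a fixed priority order on $A$. The price of $j$ for bidder $i$ is $c_{i,j}=\max_{k\ne i}\alpha_kv_{k,j}$, or zero if there is no other bidder. If $W_i$ is the set that $i$ wins, its goal is to maximize $V_i(W_i)$ subject to
\begin{equation}
\sum_{j\in W_i}\bigl(T_iv_{i,j}-c_{i,j}\bigr)\ge0. \tag{tCPA}
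\end{equation}
We call $T_iv_{i,j}-c_{i,j}$ the \emph{margin} of query $j$ for bidder $i$, and call the sum the \emph{slack} of bidder $i$. As in \cite{lz}, we exclude dominated bids.

\begin{assumption}[Undominated bids]
\label{ass:undominated}
Every bidder $i$ uses a multiplier $\alpha_i\ge T_i$.
\end{assumption}

\subsection{Auto-bidder equilibrium}

A bidder is \emph{feasible} if its slack is nonnegative. It is \emph{stable} if no change of its own multiplier gives it strictly more value together with nonnegative slack. A multiplier $\alpha_i\ge T_i$ at which $i$ is feasible and stable is a \emph{best response}. An \emph{equilibrium} is a profile of best responses.

\begin{lemma}
\label{lemma:basic}
Fix the other bids and let $\alpha_i\ge T_i$.
\begin{enumerate}
\item[(a)] If $\alpha_i=T_i$, every query that $i$ wins has nonnegative margin, so $i$ is feasible.
\item[(b)] Raising $\alpha_i$ can only enlarge $W_i$ and cannot increase the slack. In particular, an infeasible bidder is stable.
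\item[(c)] If $i$ has slack $s\ge0$, and every query that it values and loses has margin less than $-s$, then $\alpha_i$ is a best response.
\end{enumerate}
\end{lemma}

\begin{proof}
The prices $c_{i,j}$ do not depend on $\alpha_i$. A query that is won has $c_{i,j}\le\alpha_iv_{i,j}$, and a query that is lost has $c_{i,j}\ge\alpha_iv_{i,j}\ge T_iv_{i,j}$. To gain value, $i$ must raise its multiplier, which keeps all its queries and adds at least one that it values. All three statements follow.
\end{proof}

\subsection{Auto-bidding advertiser incentive compatibility}

Different connected components of the competition graph share no queries and form independent markets. We therefore evaluate each advertiser within its own component. With the other reports fixed, let $\cV_i(T)$ be the finite set of values $V_i(W_i)$ attained in equilibria when $i$ reports $T$.

\begin{definition}[RAIC and OAIC \cite{lz}]
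SPA is RAIC for advertiser $i$ in a given market if
\[
\min\cV_i(T)\ge\min\cV_i(T')
\]
for all $T'\le T$ such that both sets are nonempty. It is OAIC for $i$ if the same holds with $\max$ in place of $\min$.
\end{definition}

Here $T$ is the true target and $T'$ is the report. The definition in \cite{lz} multiplies both sides by the true target, which does not affect the comparison. We prove that the sets are nonempty in all of our results.

\section{RAIC and OAIC in second price auction beyond two advertisers}
\label{sec:main}

\paragraph{Hubs.}
Let $h$ be a hub, restrict the market to $h$ and its rivals, and write $x=\alpha_h$. The prices faced by a rival depend only on $x$. We begin by describing its best responses.

Fix a rival $i$. Let $\rho_1<\dots<\rho_\ell$ be the distinct ratios $v_{h,j}/v_{i,j}$ over the queries that $i$ values, and let $P_k$ be the set of these queries with ratio at most $\rho_k$. The \emph{thresholds} of $i$ are
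\[
\theta_k=\frac{T_iV_i(P_k)}{V_h(P_k)},\qquad 1\le k\le\ell,
\]
where a zero denominator gives $\infty$. We also use the conventions $P_0=\emptyset$, $\rho_0=0$, $\rho_{\ell+1}=\infty$, $\theta_0=\infty$ and $\theta_{\ell+1}=0$.

\begin{lemma}
\label{lemma:rival}
We have $\theta_1>\dots>\theta_\ell$, and every finite threshold satisfies $\theta_k\rho_k\ge T_i$. If $\theta_{k+1}<x\le\theta_k$ with $0\le k\le\ell$, the best responses of $i$ are exactly the multipliers $\alpha_i\ge T_i$ that win $P_k$. They satisfy $x\rho_k\le\alpha_i\le x\rho_{k+1}$, and they include the nonempty open interval
\begin{equation}
\label{eq:interval}
\max\{T_i,x\rho_k\}<\alpha_i<x\rho_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
The ratio $V_h(P_k)/V_i(P_k)$ is a weighted average of $\rho_1,\dots,\rho_k$. It is at most $\rho_k$, and it strictly increases when the next group of queries is added. This proves the first sentence.

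Bidder $i$ always wins one of the sets $P_k$. Winning $P_k$ requires $x\rho_k\le\alpha_i\le x\rho_{k+1}$, and strict inequalities suffice. The set $P_k$ costs $xV_h(P_k)$, so it is affordable exactly when $x\le\theta_k$. For $\theta_{k+1}<x\le\theta_k$ it is thus the largest affordable set. If $k<\ell$, then $x\rho_{k+1}>\theta_{k+1}\rho_{k+1}\ge T_i$, and if $k=\ell$, then $\rho_{k+1}=\infty$. In both cases \eqref{eq:interval} is nonempty, so $i$ can win $P_k$ with an undominated multiplier.
\end{proof}

A \emph{state} is a profile with $x\ge T_h$ in which every rival plays a best response. By Lemma~\ref{lemma:rival}, a state exists for every $x\ge T_h$, and all states with the same $x$ have the same allocation. Let $W(x)$ be the set that the hub wins in these states. This set grows with $x$ and does not depend on $T_h$. We call a state feasible or stable if the hub is.

The following condition matters when several rivals give up queries at the same $x$.

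\begin{condition}
\label{cond:ties}
The hub has higher priority than all of its rivals, or it has lower priority than all of them, or no two rivals share a finite threshold.
\end{condition}

Condition~\ref{cond:ties} does not depend on the report of the hub, and it always holds when there is one rival.

\begin{theorem}
\label{thm:hub}
Let $h$ be a hub satisfying Condition~\ref{cond:ties}. An equilibrium exists for every report of $h$. Moreover, for all $T'<T$:
\begin{enumerate}
\item[(a)] for every equilibrium under report $T$, there is one under report $T'$ in which $h$ wins a subset of the same queries;
\item[(b)] for every equilibrium under report $T'$, there is one under report $T$ in which $h$ wins a superset of the same queries.
\end{enumerate}
In particular, SPA with uniform bidding is RAIC and OAIC for $h$.
\end{theorem}

\begin{proof}
All the claims come from the following lemma.

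\begin{lemma}
\label{lemma:ivt}
Fix the report $T_h$ and assume Condition~\ref{cond:ties}. Suppose that there are a feasible state with hub multiplier $x_1$ and a stable state with hub multiplier $x_2\ge x_1$. Then there is an equilibrium with hub multiplier in $[x_1,x_2]$.
\end{lemma}

\begin{proof}
Cut $[x_1,x_2]$ immediately after every threshold of a rival that lies in $[x_1,x_2)$. This gives consecutive intervals $I_1,I_2,\dots$, each containing its right endpoint. Let $C_t$ be the set of states with $x\in I_t$. By Lemma~\ref{lemma:rival}, the allocation is constant on $C_t$, and $C_t$ consists of all undominated profiles with $x\in I_t$ that produce this allocation. These requirements are linear inequalities, some of them strict. Hence $C_t$ is convex, and the slack of the hub is affine on it. Let $t$ be the first index for which $C_t$ contains a stable state.

\medskip\noindent\textbf{Step 1: $C_t$ contains a feasible state.}
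This is given if $t=1$. Otherwise, let $\theta$ be the right endpoint of $I_{t-1}$, and let $B$ be the set of rivals having $\theta$ as a threshold. For each rival outside $B$, fix a multiplier in its interval \eqref{eq:interval} at $x=\theta$. For $i\in B$ with $\theta_k=\theta$, set
\[
\alpha_i=(1+\gamma)\theta\rho_k\ge T_i,
\]
where $\gamma>0$ is small and is the same for all of $B$. Such a rival wins $P_k$ at $x=\theta$ and wins $P_{k-1}$ at $x=(1+2\gamma)\theta$. The other rivals keep their sets throughout this range. So for small $\gamma$, the same rival multipliers give a state in $C_{t-1}$ at $x=\theta$ and a state in $C_t$ at $x=(1+2\gamma)\theta$.

As $x$ moves between these values, queries change hands only at $(1+\gamma)\theta$, where the hub ties with the rivals in $B$. By Condition~\ref{cond:ties}, it wins all of these ties or loses all of them. Therefore every deviation that gains value in the first state wins at least the set that the hub wins in the second. The first state is unstable by the choice of $t$, so some such deviation is feasible. By Lemma~\ref{lemma:basic}(b), the second state is feasible.

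\medskip\noindent\textbf{Step 2: $C_t$ contains an equilibrium.}
If the stable state in $C_t$ is feasible, we are done. Otherwise, the segment joining it to a feasible state in $C_t$ contains a state in which the hub has slack zero. If $x>T_h$ in this state, every query that the hub values and loses has negative margin, and Lemma~\ref{lemma:basic}(c) applies.

Suppose instead that $x=T_h$. By Lemma~\ref{lemma:basic}(a), every query won by the hub has margin zero, so it is won in a tie against a rival of lower priority. Hence every rival of higher priority wins all the queries it values. Double the multipliers of these rivals. The result is still in $C_t$, and the hub still has slack zero. It is now strictly outbid on every query that it loses, so Lemma~\ref{lemma:basic}(c) applies again.
\end{proof}

We return to Theorem~\ref{thm:hub}. Every state with $x=T_h$ is feasible. Every state with $x$ above all finite thresholds is stable, because the hub then wins every query it values. Lemma~\ref{lemma:ivt} gives existence.

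For (a), take an equilibrium under $T$ with hub multiplier $x$. It is a state under $T'$. It is also stable under $T'$, since a deviation that is feasible for $T'$ is feasible for $T$. Lemma~\ref{lemma:ivt} on $[T',x]$ gives an equilibrium under $T'$ in which the hub wins a subset of $W(x)$.

For (b), take an equilibrium under $T'$ with hub multiplier $x'$. If $x'\ge T$, it is a feasible state under $T$. If $x'<T$, any state with hub multiplier $T$ is feasible under $T$. Apply Lemma~\ref{lemma:ivt} with $x_1=\max\{x',T\}$ and with $x_2\ge x_1$ above all finite thresholds. In the resulting equilibrium the hub wins a superset of $W(x')$.
\end{proof}

\paragraph{Three advertisers.}
We now turn to advertisers who are not hubs. As a warm-up, we give two counterexamples that can be checked by hand. In both, a lower bid by bidder~1 lets bidder~2 bid more. This uses up the slack of bidder~3, who then leaves a query to bidder~1.

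\begin{proposition}
\label{prop:small}
Let $T_2=T_3=1$ and $\epsilon=1/100$. Consider the following values, with one row per advertiser, and any priority order:
\[
\text{(a)}\quad
\begin{pmatrix}
3&5&\epsilon&\epsilon\\
\epsilon&15&6&1\\
2&\epsilon&12&40
\end{pmatrix},
\qquad\qquad
\text{(b)}\quad
\begin{pmatrix}
35&8&\epsilon&6&\epsilon\\
\epsilon&\epsilon&10&1&6\\
14&4&\epsilon&\epsilon&24
\end{pmatrix}.
\]
In market (a), $\cV_1(2)=\{0\}$ and $3\in\cV_1(1)$, so OAIC fails. In market (b), $41\in\cV_1(2)$, while $\cV_1(1)$ is nonempty with minimum at least $43$, so RAIC fails.
\end{proposition}

\begin{proof}
By Lemma~\ref{lemma:basic}(c), the following profiles are equilibria. None has a tie for the highest bid.
\begin{center}
\small
\begin{tabular}{ccllll}
\toprule
market & $T_1$ & $(\alpha_1,\alpha_2,\alpha_3)$ & winners & slacks & largest margins of lost queries\\
\midrule
(a) & 2 & $(2,1,10^4)$ & $3,3,3,3$ & $0,\ 0,\ 26.01$ & $-90,\ -85,$ none lost\\
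(a) & 1 & $(1.5,39,1)$ & $1,2,2,3$ & $1,\ 1.5,\ 1$ & $-39.99,\ -4.49,\ -2.5$\\
(b) & 2 & $(2.5,1,5.5)$ & $1,3,2,1,3$ & $4,\ 9.945,\ 2$ & $-6,\ -14,\ -9.99$\\
(b) & 1 & $(2000,1,1)$ & $1,1,1,1,3$ & $20.01,\ 0,\ 4$ & $-23.99,\ -10,\ -19.99$\\
\bottomrule
\end{tabular}
\end{center}
It remains to prove the two claims about all equilibria.

\medskip\noindent\textbf{Market (a) with $T_1=2$.}
By Assumption~\ref{ass:undominated}, the margins of bidders~1 and~2 are at most
\[
(4,\,-5,\,2\epsilon-12,\,2\epsilon-40)\quad\text{and}\quad(\epsilon-6,\,5,\,-6,\,-39).
\]
So in an equilibrium bidder~1 can win only query~1, and bidder~2 can win only query~2. Bidder~3 wins queries~3 and~4.

Suppose that bidder~1 wins query~1. Its constraint gives $\alpha_3\le3$. Then bidder~2 wins query~2, and its constraint gives $\alpha_1\le3$. Since bidder~3 wins query~3, we have $\alpha_2\le2\alpha_3\le6$. With multiplier $5$, bidder~3 would win exactly queries $1,3,4$, paying at most $9+36+6=51$ for value $54$. This contradicts its stability.

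\medskip\noindent\textbf{Market (b) with $T_1=1$.}
The margins of the three bidders are at most
\[
(21,4,\epsilon-10,5,\epsilon-24),\quad(\epsilon-35,\epsilon-8,10-\epsilon,-5,-18),\quad(-21,-4,\epsilon-10,\epsilon-6,18).
\]
So in an equilibrium bidder~2 wins neither query~1 nor query~5, and bidder~3 does not win query~1. Thus bidder~1 wins query~1, and it suffices to show that it also wins query~2.

Suppose not. Its constraint gives $35-14\alpha_3+5\ge0$, so $\alpha_3<3$. The winner of query~5 pays at least $6\alpha_2$ and has total value below $50$, so $\alpha_2<9$. Hence query~2 goes to bidder~3, and $2\alpha_1\le\alpha_3<3$. Bidder~3 then also wins query~5. All its other margins are negative, so $6\alpha_2\le24$. It follows that bidder~2 wins only query~3. With multiplier $7\alpha_1$ it would win exactly queries~3 and~4, since $42\alpha_1<24\alpha_3$. It would pay at most $3\epsilon+6\alpha_1<10$ for value $11$, contradicting its stability.
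\end{proof}

The next theorem shows how far the failure extends.

\begin{theorem}
\label{thm:universal}
Let $0<L<H$, let $f,g\colon[L,H]\to[0,\infty)$ be continuous with $f\le g$, and let $\varepsilon>0$. There is a market with three advertisers, competition graph $1-3-2$, and ties broken toward the lower index, such that for every report $T\in[L,H]$ of advertiser~1:
\begin{enumerate}
\item[(a)] every element of $\cV_1(T)$ is within $\varepsilon$ of the interval $[f(T),g(T)]$;
\item[(b)] every point of $[f(T),g(T)]$ is within $\varepsilon$ of an element of $\cV_1(T)$. In particular, an equilibrium exists.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:universal}}

Advertiser~3 will be a hub that loses all ties, so Lemmas~\ref{lemma:rival} and~\ref{lemma:ivt} apply to it. We write $x=\alpha_3$. We first construct the queries that it shares with advertiser~2.

\begin{lemma}
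\label{lemma:gadget}
Let $T_2=T_3=1$, $\kappa>2$ and $\delta>0$. Let $\sigma\colon\bR\to\bR$ be continuous and vanish outside a compact subset of $(1,\kappa)$. There is a finite set of queries, each valued by exactly advertisers~2 and~3, with distinct ratios $v_{2,j}/v_{3,j}$ and with $v_{3,j}\le\delta$, that has the following property. For every $x\ge1$ and every best response of bidder~2 on these queries, the slack $s$ of bidder~3 on these queries satisfies:
\begin{enumerate}
\item[(a)] $s\le\sigma(x)+\delta$;
\item[(b)] if $x\le\kappa-1$, then $s\ge\sigma(x)-\delta$, and bidder~3 loses some query $j$ with $c_{3,j}\le2xv_{3,j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By uniform approximation, we may assume that $\sigma$ is continuously differentiable.

\medskip\noindent\textbf{Step 1: a smooth curve.}
For $x\in[1/2,\kappa]$ and a large parameter $M$, define
\[
\psi(x)=-\int_x^\kappa\frac{(\kappa-1)\,t\,\sigma(t)}{(\kappa-t)(t-1)^2}\,dt,
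\qquad
q(x)=\frac{x-1}{\kappa-1}\,e^{\psi(x)/M}.
\]
The integrand is taken to be zero outside the support of $\sigma$, so $\psi$ is $C^2$. Set
\[
p=1-q,\qquad u=\frac px,\qquad\beta=1+\frac{p}{xq'},\qquad r=\frac x\beta.
\]
In Step~2, the set won by bidder~2 against $x$ will be worth about $Mp(x)$ to advertiser~2 and about $Mu(x)$ to advertiser~3, and $\alpha_2$ will be about $\beta(x)$.

We have $p(1)=u(1)=1$ and $p(\kappa)=u(\kappa)=0$. As $M\to\infty$, the function $q$ tends to $(x-1)/(\kappa-1)$ in $C^2$. Hence $\beta\to\kappa/x$ and $r\to x^2/\kappa$ in $C^1$. For large $M$, the functions $q'$, $\beta$ and $r'$ are therefore positive, and
\begin{equation}
\label{eq:derivatives}
p'=-q'<0,\qquad u'=-\frac{\beta q'}{x}<0,\qquad\frac{p'}{u'}=r.
\end{equation}
Since $q/q'=(x-1)/\bigl(1+(x-1)\psi'/M\bigr)$, we also have
\begin{equation}
\label{eq:S}
S:=M\bigl[(1-u)-\beta(1-p)\bigr]
=\frac{Mp}{x}\Bigl(x-1-\frac q{q'}\Bigr)
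=\frac px\cdot\frac{(x-1)^2\psi'}{1+(x-1)\psi'/M}.
\end{equation}
By the definition of $\psi$, the last expression tends uniformly to $\sigma$. Fix $M$ large enough that, in addition, $|S-\sigma|\le\delta/2$ on $[1/2,\kappa]$.

\medskip\noindent\textbf{Step 2: finitely many queries.}
For a large integer $K$, let $\gamma=(\kappa-1)/K\le1/2$ and $x_k=\kappa-k\gamma$ for $0\le k\le K+1$. Thus $x_K=1$ and $x_{K+1}=1-\gamma$. For $1\le k\le K+1$, create a query with
\[
v_{2,k}=M\bigl(p(x_k)-p(x_{k-1})\bigr),\qquad v_{3,k}=M\bigl(u(x_k)-u(x_{k-1})\bigr).
\]
These values are positive by \eqref{eq:derivatives}, and they are at most $\delta$ for large $K$. By Cauchy's mean value theorem, $v_{2,k}/v_{3,k}=r(\xi_k)$ for some $\xi_k\in(x_k,x_{k-1})$. So the ratios strictly decrease with $k$. In the notation of Lemma~\ref{lemma:rival},
\[
P_k=\{1,\dots,k\},\qquad\rho_k=\frac1{r(\xi_k)},\qquad\theta_k=\frac{p(x_k)}{u(x_k)}=x_k.
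\]

Suppose that $1\le x\le\kappa-\gamma$. Then $x\in(x_{k+1},x_k]$ for some $1\le k\le K$. Every best response of bidder~2 wins $P_k$ and satisfies $x/r(\xi_k)\le\alpha_2\le x/r(\xi_{k+1})$. The slack of bidder~3 is
\[
s=M\Bigl[u(1-\gamma)-u(x_k)-\alpha_2\bigl(p(1-\gamma)-p(x_k)\bigr)\Bigr].
\]
The points $x_k$, $\xi_k$ and $\xi_{k+1}$ are within $2\gamma$ of $x$. So as $K\to\infty$, we have $\alpha_2-\beta(x)\to0$ and, by \eqref{eq:S}, $s-S(x)\to0$, uniformly over $x$ and over best responses. Hence $|s-\sigma(x)|\le\delta$ for large $K$. Bidder~3 loses query $k$, and for large $K$,
\[
\frac{c_{3,k}}{v_{3,k}}=\alpha_2r(\xi_k)\le x\,\frac{r(\xi_k)}{r(\xi_{k+1})}\le2x.
\]

Finally, suppose that $x>\kappa-\gamma$. Then bidder~2 wins nothing. Since $\alpha_2\ge1$, we get $s\le M[u(1-\gamma)-p(1-\gamma)]$. For large $K$ this is at most $\delta$, and $\sigma(x)=0$ on this range. This completes the proof of (a).
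\end{proof}

\paragraph{Parameters.}
Multiplying all targets and all multipliers by one constant preserves equilibria and their allocations. We may therefore assume that $L=2$, and we set $T_2=T_3=1$. Let $\zeta=\min\{\varepsilon,1\}/10$. Replace $f$ and $g$ by $f+4\zeta$ and $g+4\zeta$. It now suffices to prove (a) and (b) with error $5\zeta$. Extend both functions continuously by constants outside $[2,H]$, and put $D=\max g+3$.

By uniform continuity, we can choose $0<\eta\le\zeta$ so that for all $T\in[2,H]$,
\begin{equation}
\label{eq:continuity}
|f(x)-f(T)|\le\zeta\quad\text{and}\quad|g(x)-g(T)|\le\zeta
\qquad\text{for }x\in J_T:=\bigl[T,(1+\eta/\zeta)T\bigr].
\end{equation}
Note that $J_T\subseteq[2,2H]$. Define
\[
Y(z)=\begin{cases}D,&z\le1+\eta/D,\\ \eta/(z-1),&z>1+\eta/D,\end{cases}
\qquad\qquad X_T(y)=T\Bigl(1+\frac\eta y\Bigr).
\]
The function $Y$ is positive, nonincreasing and Lipschitz, and $Y(X_T(y)/T)=y$ for $0<y\le D$. Let $\lambda=\eta\zeta/D^2$ and
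\[
\varphi(x)=f(x)+\bigl(g(x)-f(x)\bigr)\sin^2\frac{\pi x}{2\lambda}.
\]
Then $4\zeta\le f\le\varphi\le g\le D-3$. Every closed interval of length $2\lambda$ contains a point where $\varphi=f$ and a point where $\varphi=g$.

Let $F$ be the continuous function that equals $(x-1)(D-\varphi(x))$ on $[2,2H]$, equals $1$ outside $(3/2,3H)$, and is affine on each of $[3/2,2]$ and $[2H,3H]$. Finally, put $\delta=\zeta/3$ and $\delta'=\delta/(12H)$.

\paragraph{The market.}
For a large integer $N$, the queries are as follows.
\begin{itemize}
\item One query has value $\eta$ to advertiser~1 alone, and one has value $1$ to advertiser~3 alone.
\item The set $Q_{23}$ is given by Lemma~\ref{lemma:gadget} with $\kappa=4H$, $\sigma=F-1$ and accuracy $\delta'$.
\item The set $Q_{13}$ has $N$ queries, valued only by advertisers~1 and~3, with
\[
v_{1,j}=\frac DN,\qquad v_{3,j}=\frac DN\Bigl(1+\frac j{N^2}\Bigr),\qquad1\le j\le N.
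\]
\end{itemize}
In a state of this market, bidders~1 and~2 play best responses to $x\ge1$. Let $s$ be the total slack of bidder~3. Let $y$ be the value that bidder~1 wins in $Q_{13}$, so that its total value is $\eta+y$. We compare $s$ with
\[
\Phi_T(x)=F(x)-(x-1)\bigl(D-Y(x/T)\bigr).
\]
By the definition of $F$,
\begin{equation}
\label{eq:Phi}
\Phi_T(x)=(x-1)\bigl(Y(x/T)-\varphi(x)\bigr)\qquad\text{for }x\in[2,2H].
\end{equation}

\begin{lemma}
\label{lemma:estimates}
For large enough $N$, the following hold for every $T\in[2,H]$ and every state.
\begin{enumerate}
\item[(a)] If $x\le3H$, then $|y-Y(x/T)|\le\delta$ and $|s-\Phi_T(x)|\le\delta$.
\item[(b)] If $x\le3H$ and $s\ge\delta$, then bidder~3 is not stable.
\item[(c)] If $x>3H$, then $s<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bidder~1 wins the longest prefix of $Q_{13}$ that it can afford. Its price per unit of value on $Q_{13}$ is between $x$ and $x(1+1/N)$. Feasibility gives $xy\le T(\eta+y)$. If $y<D$, the next prefix has value $y'=y+D/N$ and is unaffordable, so $x(1+1/N)y'>T(\eta+y')$. Whether or not $y<D$, it follows that
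\begin{equation}
\label{eq:y}
Y\bigl((1+1/N)x/T\bigr)-\frac DN\le y\le Y(x/T).
\end{equation}

For (a), let $x\le3H$. By \eqref{eq:y}, $y-Y(x/T)\to0$ uniformly as $N\to\infty$. Since $Y(x/T)\ge Y(3H)>0$, we have $y>0$ for large $N$. If $y<D$, bidder~1 thus wins some query of $Q_{13}$ and loses another, so $x\le\alpha_1\le x(1+1/N)$. The slack of bidder~3 on $Q_{13}$ is then within $3HD/N$ of $-(x-1)(D-y)$. If $y=D$, both quantities are zero. Since $3H\le\kappa-1$, Lemma~\ref{lemma:gadget} shows that the slack of bidder~3 on all remaining queries is within $\delta'$ of $F(x)$. Adding the two estimates proves (a) for large $N$.

For (b), take $N$ with $2D/N\le\delta'$, so that $v_{3,j}\le\delta'$ on both $Q_{13}$ and $Q_{23}$. Let $x^*$ be the smallest ratio $c_{3,j}/v_{3,j}$ among the queries that bidder~3 values and loses. Lemma~\ref{lemma:gadget}(b) gives $x^*\le2x\le6H$. A multiplier just above $x^*$ adds exactly the lost queries that attain this minimum. Value ratios are distinct within $Q_{13}$ and within $Q_{23}$, so one or two queries are added. They cost at most $2\cdot6H\cdot\delta'=\delta\le s$ in total. The deviation is feasible and gains value.

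For (c), inequality \eqref{eq:y} gives $y\le Y(3)\le\eta/2\le1/20$. Since $\alpha_1\ge T\ge2$, each query of $Q_{13}$ has margin at most $-(1-1/N)D/N$ for bidder~3. Using Lemma~\ref{lemma:gadget}(a), $F(x)=1$ and $D\ge3$, we obtain for $N\ge2$ that
\[
s\le1+\delta'-(1-1/N)(D-y)<0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Fix $N$ as in Lemma~\ref{lemma:estimates}, and fix $T\in[2,H]$.

\medskip\noindent\textbf{Part (a).}
In any equilibrium, Lemma~\ref{lemma:estimates} gives $x\le3H$ and $0\le s<\delta$. Hence $|\Phi_T(x)|<\zeta$. This excludes two ranges of $x$. If $x\le2$, then $Y(x/T)=D$ and $\Phi_T(x)=F(x)\ge1$. If $2H\le x\le3H$, then $Y(x/T)\le\eta\le\zeta$ and $F(x)\le F(2H)\le(x-1)(D-4\zeta)$, so $\Phi_T(x)\le-3\zeta$.

Thus $x\in[2,2H]$, and \eqref{eq:Phi} gives $|Y(x/T)-\varphi(x)|<\zeta$. In particular $3\zeta<Y(x/T)<D$, so $x=X_T(Y(x/T))\in J_T$. By \eqref{eq:continuity}, $\varphi(x)$ is within $\zeta$ of $[f(T),g(T)]$. The value $\eta+y$ of advertiser~1 is within $\eta+\delta+\zeta\le3\zeta$ of $\varphi(x)$, and therefore within $4\zeta$ of this interval.

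\medskip\noindent\textbf{Part (b).}
Let $w\in[f(T),g(T)]$, so that $\zeta\le w-3\zeta$ and $w+3\zeta\le D$. For $2\zeta\le t\le D$, we have
\[
X_T(t-\zeta)-X_T(t)=\frac{T\eta\zeta}{t(t-\zeta)}\ge2\lambda.
\]
We can therefore choose
\begin{align*}
x_1&\in\bigl[X_T(w+3\zeta),\,X_T(w+2\zeta)\bigr]\quad\text{with }\varphi(x_1)=f(x_1),\\
x_2&\in\bigl[X_T(w-2\zeta),\,X_T(w-3\zeta)\bigr]\quad\text{with }\varphi(x_2)=g(x_2).
\end{align*}
Both points lie in $J_T$, and $x_1<x_2$. By \eqref{eq:continuity},
\begin{align*}
Y(x_1/T)-\varphi(x_1)&\ge(w+2\zeta)-(f(T)+\zeta)\ge\zeta,\\
Y(x_2/T)-\varphi(x_2)&\le(w-2\zeta)-(g(T)-\zeta)\le-\zeta.
\end{align*}
So $\Phi_T(x_1)\ge\zeta$ and $\Phi_T(x_2)\le-\zeta$ by \eqref{eq:Phi}. By Lemma~\ref{lemma:estimates}(a), every state at $x_1$ is feasible, and every state at $x_2$ is infeasible and hence stable. Lemma~\ref{lemma:ivt} gives an equilibrium with $x\in[x_1,x_2]$. There $|Y(x/T)-w|\le3\zeta$, so $|\eta+y-w|\le5\zeta$.
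\end{proof}

The priority order entered the proof only through Condition~\ref{cond:ties}. The finite thresholds of bidder~1 are proportional to $T$, and those of bidder~2 are fixed. So under any other priority order, the conclusions hold for all but finitely many $T\in[L,H]$.

\subsection{Consequences}

\begin{corollary}
\label{cor:gain}
For every $m\ge3$, all $0<T'<T$ and every $R>0$, there is a market with $m$ advertisers in which both reports admit equilibria and
\[
\min\cV_1(T')>R\cdot\max\cV_1(T).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:universal} on $[T',T]$ with $\varepsilon=1/(R+2)$ and with $f=g$ affine, equal to $1$ at $T'$ and to $0$ at $T$. Then $\min\cV_1(T')\ge1-\varepsilon>R\varepsilon\ge R\cdot\max\cV_1(T)$. Give each of the other $m-3$ advertisers one query that no one else values.
\end{proof}

An outcome that meets the target $T'$ also meets the true target $T$. So the misreport in Corollary~\ref{cor:gain} is profitable however equilibria are selected, even if the selection is random or depends on the report.

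\begin{theorem}
\label{thm:dichotomy}
Let $G$ be a graph on $A$ and let $i\in A$. Consider all markets whose competition graph is a subgraph of $G$ and in which $i$ has the highest priority. Under uniform bidding, the following are equivalent:
\begin{enumerate}
\item SPA is RAIC for $i$ in all of these markets;
\item SPA is OAIC for $i$ in all of these markets;
\item no neighbor of $i$ in $G$ has a neighbor other than $i$.
\end{enumerate}
Moreover, either property holds for every advertiser, in every market whose competition graph is a subgraph of $G$ and under every priority order, if and only if $G$ has maximum degree at most one.
\end{theorem}

\begin{proof}
If statement~3 holds, then $i$ is a hub in every subgraph of $G$, and Theorem~\ref{thm:hub} gives statements~1 and~2. Otherwise, $G$ contains a path $i-k-k'$ on three distinct vertices. Let $i,k,k'$ play the roles of advertisers $1,3,2$ in the market of Corollary~\ref{cor:gain}, with priority order beginning $i,k',k$. In this market both RAIC and OAIC fail for $i$.

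If $G$ has maximum degree at most one, every advertiser is a hub with at most one rival, so Theorem~\ref{thm:hub} applies under every priority order. Otherwise, $G$ contains a path on three vertices, and the same counterexample applies.
\end{proof}

\section{Discussion and future work}

Under uniform bidding, SPA protects an advertiser's worst and best equilibria when its rivals respond to that advertiser alone, subject to Condition~\ref{cond:ties}. This is why the theorem of \cite{lz} holds for two advertisers. Once a rival also competes with someone else, it can finance its bids with a surplus earned elsewhere. That surplus can depend on its multiplier in an essentially arbitrary way, and no attitude toward equilibrium uncertainty then makes truthful reporting optimal in all markets.

Our characterization concerns the guarantees that follow from the competition graph alone. A particular market with a dense graph may still be incentive compatible, and it would be useful to find natural conditions on the values that ensure this. We have not optimized the number of queries in Theorem~\ref{thm:universal}, and we have not treated budgets, divisible queries or other auction formats. Another natural question is the complexity of deciding whether a given advertiser can gain by understating its target.

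\end{document}
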